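# On Incentive-Compatible Shrinkage

Claude

*Autonomous unpublished manuscript*

**Abstract**

A statistician estimates a linear model and uses it to act for an agent who reports his own covariates. Eliaz and Spiegler (2022) showed that with a uniform sample and more than one binary covariate, regression with an $L_0$ or $L_1$ penalty gives the agent an incentive to lie. We extend this result to every sample design and every convex penalty. We then show that the problem is not inherent in shrinkage or variable selection. In the same model, whenever there is more than one covariate, some exactly incentive-compatible estimator selects variables and has a lower mean squared error than OLS at every parameter value.

## 1 Introduction

Automated systems often choose an action for a user by applying an estimated model to the characteristics he declares. The estimates are usually shrunk, because a little bias can buy a large reduction in variance. But a user who expects a biased action may try to correct it by misreporting, even though the system only aims to serve him.

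Eliaz and Spiegler (2022), henceforth ES, formalized this tension. They call an estimator *incentive-compatible* if truth-telling is optimal whatever the agent believes about the true coefficients. Their first main result (Proposition 2 in ES) is that regression with a combination of $L_0$, $L_1$ and $L_2$ penalties fails this test whenever it selects variables and there are at least two covariates. The proof uses a closed form for the estimator, which is available because all covariate profiles are sampled equally often. ES leave open general samples, continuous covariates, and samples with fewer observations than covariates.

We ask how far the negative result extends, and whether it makes ordinary least squares (OLS) the best that an incentive-compatible statistician can do.

Our first main result extends it to all three open cases, and to every convex penalty. An incentive-compatible estimator of this kind either ignores the covariates or is OLS on an orthogonal design. This covers Ridge, the elastic net, and the group and fused versions of LASSO. We also find a place where the negative result stops. Among penalties that increase with the Euclidean norm of the slopes, exactly one non-trivial one-parameter family of estimators is incentive-compatible.

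Our second main result is that OLS is *inadmissible among incentive-compatible estimators* in the ES model, exactly when there is more than one covariate. Thus Stein's paradox survives the incentive constraints. The same holds for any finite type space and any design at which OLS is incentive-compatible. Finiteness matters: when the types fill a sphere, no incentive-compatible estimator dominates OLS, in any dimension.

## 2 Related literature

The incentive criterion is due to Eliaz and Spiegler (2019), who study one binary covariate. They also observe that OLS can fail the criterion when the sample is unbalanced. Apart from ES, the closest work is Caner and Eliaz (2024). They give conditions under which LASSO and structured-sparsity estimators are *asymptotically* incentive-compatible. Our Proposition 1 shows that in the Gaussian linear model such guarantees cannot be made exact in the sense of ES, at any sample size or tuning parameter.

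Another strand studies agents who manipulate training labels (Dekel et al. (2010), Chen et al. (2018), Huang et al. (2026)), or who alter their features to obtain a favorable classification (Hardt et al. (2016)). Those agents' objectives differ from the statistician's. Here both parties want an accurate prediction.

Without incentive constraints, the inadmissibility of OLS in three or more dimensions is due to Stein (1956) and James and Stein (1961). We use the risk identity of Stein (1981), and the differential-inequality approach to admissibility of Hodges and Lehmann (1951) and Stein (1956). The estimators in our Proposition 2 are known as model averages with information-criterion weights (Buckland et al. (1997)). What we add is their characterization by incentives. Our main construction uses functions that, near each subspace in an arrangement, are determined by their values on that subspace. This idea is borrowed from many-body scattering theory (Graf (1990)).

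## 3 A Model

An *agent* privately knows his type $x=(x_0,\dots,x_K)\in X\subseteq\{1\}\times\mathbb R^K$. His payoff from an action $a$ is $-(a-\beta\cdot x)^2$, where $\beta\in\mathbb R^{K+1}$ is unknown. For $z\in\mathbb R^{K+1}$, let $z_*=(z_1,\dots,z_K)$ denote its slope part.

A *statistician* privately observes $y=D\beta+\varepsilon$, where $\varepsilon\sim N(0,\sigma^2I)$. The variance $\sigma^2>0$ and the design matrix $D$ are commonly known, and the first column of $D$ consists of ones. Let $G=D^\top D/\sigma^2$. When $G$ is nonsingular, we denote the OLS estimator by $Z\sim N(\beta,G^{-1})$.

An *estimator* $b$ is any function of $y$, possibly randomized, with finite second moments at every $\beta$. When the agent reports $r\in X$, the statistician takes the action $b\cdot r$. If types are drawn from a distribution for which $Q=\mathbb E(xx^\top)$ is positive definite, the mean squared error under truthful reporting is
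$$R(\beta)=\mathbb E\,(b-\beta)^\top Q\,(b-\beta).$$
We call $R$ the *risk*.

The *ES model* is the case in which $X$ is the cube $X_0=\{1\}\times\{-1,1\}^K$ and all types are sampled equally often. (ES code the covariates as 0 and 1, which is only a reparametrization.) In this case we choose units so that $G=I$. Unless stated otherwise we then weight types equally, so that $Q=I$ and OLS has risk $K+1$.

### 3.1 Penalized Estimators

A *penalized estimator* is an estimator that solves
$$\min_b\ \frac{|y-Db|^2}{2\sigma^2}+P(b_*).$$
A *convex* penalty is any proper, lower semicontinuous convex function $P$. A penalty is *separable* if $P=\sum_kP_k(b_k)$, and *radial* if it is a nondecreasing function of $|b_*|$. The *ES penalties*, here with variable-specific weights, are
$$P(b_*)=\sum_{k=1}^K\left(c_{0k}\mathbf 1_{b_k\ne0}+c_{1k}|b_k|+c_{2k}b_k^2\right),\qquad c_{0k},c_{1k},c_{2k}\ge0.$$

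### 3.2 Incentive Compatibility

We adopt the criterion of ES.

**Definition 1** *An estimator is **incentive-compatible** if $\mathbb E(b\cdot x-\beta\cdot x)^2\le\mathbb E(b\cdot r-\beta\cdot x)^2$ for all $\beta$ and all $x,r\in X$.*

## 4 Analysis

### 4.1 Preliminary Observations

Incentives depend on the estimator only through
$$m(\beta)=\mathbb E\,b\qquad\text{and}\qquad C(\beta)=\mathbb E\left[b\,(b-\beta)^\top\right].$$

**Lemma 1** *An estimator is incentive-compatible if and only if for all $\beta$ and all $x,r\in X$, the vectors $u=(x-r)/2$ and $v=(x+r)/2$ satisfy*
$$|u^\top Cv|\le(u\cdot m)(u\cdot\beta).\tag{1}$$

**Proof.** Reporting $r$ raises the expected loss of type $x$ by $4[(u\cdot m)(u\cdot\beta)-u^\top Cv]$. Exchanging $x$ and $r$ reverses the sign of $u$. ■

Suppose that $X\supseteq X_0$ and the estimator is incentive-compatible. Every $u\in U=\{0\}\times\{-1,0,1\}^K$ then occurs in (1). Since $m$ is continuous,
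$$(u\cdot m)(u\cdot\beta)\ge0,\quad\text{and}\quad u\cdot m=0\text{ whenever }u\cdot\beta=0\qquad(u\in U).\tag{2}$$
Next, let $u$ be the unit vector $e_k$ and apply (1) to two vectors $v$ that differ only in the sign of coordinate $j$. This gives
$$|C_{kj}|\le m_k\beta_k\qquad\text{for distinct }k,j\ge1.\tag{3}$$
In particular, $C_{kj}$ and $\partial C_{kj}/\partial\beta_k$ both vanish where $\beta_k=0$.

### 4.2 Two Benchmarks

*Benchmark I: OLS.* Here $m=\beta$ and $C=G^{-1}$. By Lemma 1, OLS is incentive-compatible if and only if $x^\top G^{-1}x$ is constant on $X$. On the cube, this means that $G$ is diagonal.

*Benchmark II: Ridge.* In the ES model, Ridge sets $b_*=\lambda Z_*$ with $0<\lambda<1$. Hence $C_{12}=-\lambda(1-\lambda)\beta_1\beta_2$, and (3) fails when $0<|\beta_1|<(1-\lambda)|\beta_2|$. This corrects the remark in Section 4.2 of ES that Ridge is incentive-compatible. The incentive problem can therefore arise without variable selection.

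### 4.3 Failure of Incentive Compatibility

Our first main result places no restriction on the number of observations.

**Proposition 1** *Let $K>1$ and $X\supseteq X_0$. Let the design be arbitrary, and let $P$ be any convex penalty or any ES penalty. If the penalized estimator is incentive-compatible, then one of the following holds:*

*(i) all its fitted values equal the sample mean $\bar y$, almost surely;*

*(ii) $G$ is diagonal and nonsingular, and $b=Z$ almost surely.*

*When $G$ is diagonal, the same conclusion holds for every separable penalty.*

Neither case can be dropped. The estimator $(\bar y,0,\dots,0)$ is always incentive-compatible, and so is the estimator in (ii) when $X=X_0$.

An ES penalty with a positive weight never yields OLS. It does not yield (i) either, unless every covariate is constant in the sample. Hence the negative result of ES holds for every design that carries any information about the slopes. If the covariates range over intervals, we can recode them so that $X\supseteq\{1\}\times[-1,1]^K$. Benchmark I then rules out (ii), and only (i) remains.

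The proof for convex penalties needs no formula for the estimator. Condition (3) says that the more the estimator shrinks coefficient $j$, the faster its responsiveness to variable $k$ must grow with $|Z_j|$. Under a convex penalty, shrinkage persists as $|Z_j|$ grows, while responsiveness cannot exceed one. These requirements are consistent only if there is no shrinkage or no responsiveness.

### 4.4 Incentive-Compatible Shrinkage

*Radial penalties*

The preceding intuition leaves room for shrinkage that fades as the signal grows. In the ES model, every radial penalty gives an estimator of the form
$$b_0=Z_0,\qquad b_*=\phi(|Z_*|^2)\,Z_*,\qquad 0\le\phi\le1.\tag{4}$$

**Proposition 2** *In the ES model with $K>1$, an estimator of the form (4) is incentive-compatible if and only if, up to a null set, either $\phi=0$ or*
$$\phi(s)=\frac1{1+Ae^{-s/2}}\qquad\text{for some }A\ge0.\tag{5}$$
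*Each estimator (5) arises from a radial penalty.*

In particular, positive-part James–Stein shrinkage of the slopes is not incentive-compatible. In contrast, averaging the empty and full regressions with Akaike weights is, since this is the case $A=e^K$.

**Corollary 1** *Fix $\delta\in(0,1)$ and set $A=e^{(1-\delta/4)K}$. There is $\gamma>0$ such that for all large $K$, the estimator (5) satisfies*
$$R(\beta)\le K+1+e^{-\gamma K}\ \text{ for all }\beta,\qquad R(\beta)\le1+|\beta_*|^2+e^{-\gamma K}\ \text{ if }|\beta_*|^2\le(1-\delta)K.$$

When the signal is weak, this estimator removes almost all the risk of OLS. The bound, however, allows it to be slightly worse than OLS elsewhere.

*Dominating OLS*

Our second main result shows that an incentive-compatible estimator can beat OLS everywhere.

**Proposition 3** *Let $X$ be finite, let $G$ be nonsingular, and suppose that OLS is incentive-compatible. Let $Q$ be any positive definite matrix. If $K>1$, there are an incentive-compatible estimator and a constant $c>0$ such that*
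$$R(\beta)\le R_{OLS}-\frac{c}{1+|\beta|^2}\qquad\text{for all }\beta.$$
*If $X=X_0$, the estimator can be chosen so that $\{k\ge1\mid b_k\neq0\}$ equals each subset of $\{1,\dots,K\}$ with positive probability. If there are more than $K+1$ observations, it can also be chosen non-randomized. If $K=1$, no estimator dominates OLS.*

When $K>1$, the ES model meets all these conditions. The claim for $K=1$ is Stein's (1956), and we include it to show that the threshold is exact.

To see the idea, let $G=I$ and perturb OLS so that its bias is $\epsilon\eta(\beta)$, with $\epsilon$ small. To first order, risk changes by $2\epsilon\operatorname{div}(Q\eta)$, and $u^\top Cv$ becomes $\epsilon L_{u,v}\eta$, where
$$L_{u,v}\eta=(u\cdot\beta)(v\cdot\eta)+\partial_u(v\cdot\eta)+\partial_v(u\cdot\eta).$$
The second-order effect on incentives can be cancelled exactly by adding suitable noise. Under OLS, the slack in (1) is $(u\cdot\beta)^2$. The perturbation is therefore dangerous only near the hyperplanes $u^\perp$, where two types share an ideal action.

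Given a family $\mathcal H$ of hyperplanes through the origin, call $\eta$ *neutral* if for every $u^\perp\in\mathcal H$ and every $v\perp u$, the functions $u\cdot\eta$, $L_{u,v}\eta$ and $\nabla L_{u,v}\eta$ vanish on $u^\perp$. Let $\rho(\beta)=(1+|\beta|^2)^{-1/2}$. The following lemma is the core of the proof.

**Lemma 2** *Let $n\ge3$, let $\mathcal H$ be a finite family of hyperplanes through the origin of $\mathbb R^n$, and let $Q$ be positive definite. There is a smooth neutral vector field $\eta=O(\rho)$ with compactly supported Fourier transform, such that $\operatorname{div}(Q\eta)\le-c\rho^2$ everywhere for some $c>0$.*

The Fourier condition ensures that $\eta$ is the bias of an actual estimator. The gain in Proposition 3 comes entirely from this bias. Variable selection is added afterwards, by an unbiased rounding of small coefficients.

*A continuum of types*

Enlarge the cube to the sphere $X_1=\{x\mid x_0=1,\ |x_*|^2=K\}$, keeping $G=Q=I$. OLS remains incentive-compatible, but Stein's paradox disappears.

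**Proposition 4** *Let $K>1$, $X=X_1$ and $G=Q=I$. If an incentive-compatible estimator satisfies $R(\beta)\le K+1$ for all $\beta$, then it equals OLS almost surely.*

## 5 Conclusion

The incentive problem identified by ES affects every non-trivial convex penalty, and no sample design removes it. Yet it is not a reason to use OLS. In the ES model, OLS is dominated by an incentive-compatible estimator for exactly those values of $K$ at which LASSO fails to be incentive-compatible.

Some questions remain open. The constant $c$ in Proposition 3 is not quantified, and our construction may make it very small. Corollary 1 gives large gains with an explicit estimator, but it gives dominance only up to an exponentially small error. We do not know whether large gains are consistent with exact dominance. We have also not classified all non-convex penalties, or treated data-driven tuning and non-normal noise.

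## Appendix: Proofs

We use the following standard facts.

- The functions $m$ and $C$ are real-analytic. When $G=I$, $\partial_vm=\mathbb E[b\;v\cdot(Z-\beta)]$.
- The normal location family is *complete*: a function with zero expectation at every mean vector vanishes almost everywhere.
- If $s\sim N(0,1)$ and $f$ is locally Lipschitz, with $f$ and $f'$ of polynomial growth, then $\mathbb E[sf]=\mathbb Ef'$ (Stein's identity) and $\operatorname{Var}f\le\mathbb E(f')^2$ (Poincaré's inequality).
- A maximizer of $z\cdot b-J(b)$ over $b$ is a subgradient of the value function, which is convex in $z$. It is therefore unique for almost every $z$.

### Proof of Proposition 1

**Case 1: $G$ is singular.** Take $\delta\ne0$ with $D\delta=0$. Then $\delta_k\neq0$ for some $k\ge1$, and $m(\beta+t\delta)=m(\beta)$ for all $t$. Letting $t\to\pm\infty$ in (2) gives $u\cdot m\equiv0$ for every $u\in U$ with $u\cdot\delta\ne0$. These vectors include $e_k$ and, for each other $j\ge1$, at least one of $e_j$ and $e_j+e_k$. Hence $m_*\equiv0$.

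Let $D_c$ be the matrix of centered covariates. The fitted values are $\bar y\mathbf 1+D_cb_*$, where $b_*$ maximizes $y\cdot D_cb_*-\frac12|D_cb_*|^2-\sigma^2P(b_*)$. Thus $D_cb_*$ is almost surely a function of the projection of $y$ on the column space of $D_c$. Its expectation is zero at every $\beta$, so it vanishes by completeness. This is (i).

From now on $G$ is nonsingular. We minimize out the intercept and drop the subscript $*$. Then $Z\sim N(\beta,\Sigma)$ in $\mathbb R^K$, and $b$ minimizes $\frac12(b-Z)^\top\Sigma^{-1}(b-Z)+P(b)$. It suffices to show that $b=0$ or $b=Z$ almost surely, since in the latter case Benchmark I makes $G$ diagonal.

**Case 2: $P$ is separable and $\Sigma$ is diagonal.** Each $b_k$ is almost surely a function of $Z_k$, and the $Z_k$ are independent. Hence (3) reads
$$|m_k(\beta_k)|\,|m_j(\beta_j)-\beta_j|\le m_k(\beta_k)\beta_k.$$
Suppose that $b_k$ is not almost surely zero. By completeness and analyticity, $m_k\ne0$ along a sequence $\beta_k\to0$. Therefore $m_j(\beta_j)\equiv\beta_j$, and so $b_j=Z_j$, for every $j\ne k$. Exchanging $j$ and $k$ gives $b_k=Z_k$.

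**Case 3: $P$ is an ES penalty.** By Case 2, it suffices to show that $\Sigma$ is diagonal. Let $\Gamma=\operatorname{diag}(2c_{2k})$ and $B=(\Sigma^{-1}+\Gamma)^{-1}\Sigma^{-1}$. The objective is a positive definite quadratic centered at $BZ$, plus a Lipschitz term and a bounded term. Hence $|b-BZ|$ is bounded by a constant.

Apply (2) at $t\beta$, where $\beta\perp u$ and $t\to\infty$. This shows that every nonzero $u\in U$ is an eigenvector of $B^\top$. Thus $B=aI$ with $a\neq0$, and $(1-a)\Sigma^{-1}=a\Gamma$. If $\Gamma\ne0$, it follows that $\Sigma$ is diagonal.

Now suppose $\Gamma=0$, and fix $k\ne j$. Let $b^\circ$ minimize the objective in which, for every $i\ne k$, the penalty on $b_i$ is replaced by $c_{0i}+c_{1i}b_i$. Complete the square and minimize over these coordinates first. For some constants $\kappa,\kappa'$, we find that $b_k^\circ$ minimizes $(b_k-Z_k-\kappa')^2/(2\Sigma_{kk})+P_k(b_k)$, and that
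$$b_j^\circ-Z_j=\gamma(b_k^\circ-Z_k)+\kappa,\qquad\gamma=\Sigma_{jk}/\Sigma_{kk}.$$
Both $b$ and $b^\circ$ lie within a fixed distance $L$ of $Z$. When $Z_i>L$ for all $i\ne k$, the two objectives agree on that ball, so $b=b^\circ$ almost surely on this event.

Set $\beta_k=0$ and $\beta_i=T$ for $i\neq k$, and let $T\to\infty$. Since $Z_j-\gamma Z_k$ is independent of $Z_k$, dominated convergence gives
$$m_k\to\mathbb Eb_k^\circ,\qquad C_{kj}\to\gamma\,\mathbb E(b_k^\circ)^2+\kappa\,\mathbb Eb_k^\circ.$$
Both limits are zero by (2) and (3). As $\mathbb E(b_k^\circ)^2>0$, we obtain $\Sigma_{jk}=0$.

**Case 4: $P$ is convex.** Let $z=\Sigma^{-1/2}Z\sim N(\theta,I)$, where $\theta=\Sigma^{-1/2}\beta$. Then $\Sigma^{-1/2}b$ is the proximal map of a convex function, evaluated at $z$. By Moreau (1965), it equals $\nabla\psi(z)$, where both $\psi$ and $M=|z|^2/2-\psi$ are convex with 1-Lipschitz gradients. Thus $b_k=w_k\cdot\nabla\psi$, where $w_k=\Sigma^{1/2}e_k$.

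We will use the fact that the limiting slope of a finite convex function along a ray depends only on the ray's direction (Rockafellar (1970), Theorem 8.5).

Suppose $b_k\not\equiv0$ and fix $j\ne k$. Let $u=w_k/|w_k|$. Write $w_j$ as a positive multiple of $e+\alpha u$, where $e\perp u$ is a unit vector. Use coordinates $z=su+te+p$ with $p\perp u,e$, and define
$$f=\partial_u\psi,\qquad g=\partial_eM.$$
The limits $g_\pm$ of $g$ as $t\to\pm\infty$ do not depend on $(s,p)$, and $g_-\le g\le g_+$ everywhere.

*Step 1: Identities.* Up to positive factors, $m_k=\mathbb Ef$ and
$$C_{kj}=\mathbb E\left[f(t-g-e\cdot\theta)+\alpha f(f-u\cdot\theta)\right]=\mathbb E[f_t-fg+\alpha f^2]-\alpha(u\cdot\theta)\mathbb Ef.$$
By (2) and (3), the functions $m_k$, $C_{kj}$ and $\partial_uC_{kj}$ of $\theta$ vanish where $u\cdot\theta=0$.

Let $\mathbb E_s$ denote the average over $s\sim N(0,1)$ at fixed $(t,p)$. Put $\lambda=\mathbb E_s[sf]=\mathbb E_sf_s$ and $\bar g=\mathbb E_sg$, and let primes denote derivatives in $t$. Completeness in $(t,p)$ gives $\mathbb E_sf=0$, which holds everywhere by continuity. Hence $\mathbb E_sf_t=0$ almost everywhere. Two more applications of completeness give, almost everywhere,
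$$\mathbb E_s[fg]=\alpha\,\mathbb E_sf^2,\qquad\lambda'=\mathbb E_s[sfg]-\alpha\,\mathbb E_s[sf^2].\tag{6}$$
Fix $p$ such that (6) holds for almost every $t$. Both $\lambda$ and $\bar g$ are Lipschitz in $t$.

Since $0\le f_s\le1$, we have $0\le\lambda\le1$. If $\lambda(t)=0$, then $f$ vanishes on a whole line in direction $u$. Both limiting slopes of $\psi$ along $u$ are then zero, so $f\equiv0$, contrary to assumption. Hence $\lambda>0$.

*Step 2: Moment bounds.* Poincaré's inequality gives $\mathbb E_sf^2\le\mathbb E_sf_s^2\le\lambda$. By Stein's identity,
$$\mathbb E_s[s^2f^2]=\mathbb E_sf^2+2\mathbb E_s[sff_s]\le\lambda+\tfrac12\mathbb E_s[s^2f^2]+2\lambda,$$
so $\mathbb E_s[s^2f^2]\le6\lambda$.

The Hessian of $\psi$ in the $(s,t)$ plane exists almost everywhere and lies between $0$ and $I$. Its diagonal entries are $f_s$ and $1-g_t$, and its off-diagonal entry is $-g_s$. Hence $g_s^2\le\min(f_s,g_t)$, and Poincaré's inequality yields, for almost every $t$,
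$$\mathbb E_s(g-\bar g)^2\le\min(\lambda,\bar g').\tag{7}$$

*Step 3: Shrinkage is bounded.* By (6), (7) and the Cauchy–Schwarz inequality,
$$|\lambda'-\lambda\bar g|\le L\lambda,\qquad L=\sqrt6\,(1+|\alpha|).$$
If $g_+>L$, then $\log\lambda\to\infty$ as $t\to\infty$. If $g_-<-L$, the same happens as $t\to-\infty$. Since $\lambda\le1$, we conclude that $|g|\le L$ on $\mathbb R^K$.

Next, $b_j\not\equiv0$. Otherwise $t-g+\alpha f\equiv0$, and averaging over $s$ gives $\bar g=t$, which is unbounded. We can therefore exchange $k$ and $j$ in the argument so far. This shows that $\partial_{e'}M$ is bounded, where $e'\perp w_j$ is a unit vector in the span of $w_k$ and $w_j$. The vectors $e$ and $e'$ span this plane, so $|s-f|=|\partial_uM|\le L'$ for some $L'$. As $f$ is nondecreasing in $s$,
$$\lambda=\mathbb E_s\left[s\,(f(s)-f(-s))\mathbf 1_{s>0}\right]\ge2\,\mathbb E_s[s(s-L')_+]=:\lambda_0>0.$$

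*Step 4: Shrinkage is zero.* We have $\mathbb E_sf^2\ge\lambda^2\ge\lambda_0^2$. The first identity in (6), together with $\mathbb E_sf=0$ and (7), gives $\alpha^2\lambda_0^2\le\bar g'$. Since $\int_{\mathbb R}\bar g'\le2L$, it follows that $\alpha=0$.

The second identity now gives $|\lambda'-\lambda\bar g|\le\sqrt{6\bar g'}$. Hence, over any interval of length $T$,
$$\left|\int\lambda\bar g\,dt\right|\le1+\sqrt{12LT}.$$
Because $\lambda\ge\lambda_0$ and $\bar g\to g_\pm$, this forces $g_+=g_-=0$. Thus $g\equiv0$, and since $\alpha=0$, $b_j=Z_j$. This holds for all $j\ne k$, and exchanging roles gives $b_k=Z_k$. ■

### Proof of Proposition 2

We drop the subscript $*$. Under a radial penalty, every minimizer lies on the segment from $0$ to $Z$. Rotation invariance and almost-everywhere uniqueness then give (4).

*Necessity.* The estimator (4) commutes with orthogonal maps. Hence $m=\lambda\beta$ and $C=cI+d\beta\beta^\top$, where $\lambda,c,d$ depend only on $|\beta|$. Condition (3) gives $|d\beta_1\beta_2|\le\lambda\beta_1^2$. Letting $\beta_1\to0$ along a circle in the $(\beta_1,\beta_2)$ plane shows that $d=0$. Thus $C_{12}\equiv0$.

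Integration by parts shows that $C_{kj}$ is the convolution of the standard normal density with the tempered distribution $b_k(b_j-z_j)+\partial_jb_k$. Away from the origin, this distribution equals
$$z_kz_j\left(\phi^2-\phi+2\phi'\right)+\phi\,\mathbf 1_{k=j},\tag{8}$$
where $\phi$ and $\phi'$ are evaluated at $|z|^2$. Convolution with the normal density is injective. Therefore $2\phi'=\phi(1-\phi)$ on $(0,\infty)$ in the sense of distributions. The right side is bounded, so $\phi$ has a Lipschitz version, which solves the equation classically. The solutions with values in $[0,1]$ are $0$ and (5).

*Sufficiency.* The case $\phi=0$ is immediate. Under (5), expression (8) shows that the slope block of $C$ is $cI$, with $c=\mathbb E\phi(|Z|^2)$. Also $C_{k0}=0$ for $k\geq 1$, because $Z_0$ is independent of the slopes. By Stein's identity,
$$\lambda\beta=m=c\beta+2\,\mathbb E[\phi'(|Z|^2)Z].$$
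Since $\phi'\ge0$, pairing $z$ with $-z$ shows that $\beta\cdot\mathbb E[\phi'(|Z|^2)Z]\ge0$. Hence $\lambda\ge c>0$ when $\beta\ne0$. In (1), $u_0=0$ and $u\perp v$. The left side of (1) is therefore zero, while the right side is nonnegative.

*The penalty.* The estimator (5) is $\nabla\psi(Z)$ for the convex function $\psi(z)=\log(e^{|z|^2/2}+A)$. It is therefore generated by $P(b)=\psi^*(b)-|b|^2/2$, where $\psi^*$ is the convex conjugate. At $|b|=r\phi(r^2)$, the radial derivative of $P$ is $r-r\phi(r^2)\ge0$. ■

### Proof of Corollary 1

In the notation of the previous proof,
$$R=1+cK+(1-\lambda)|\beta_*|^2\le1+cK+(1-c)|\beta_*|^2.$$
Let $\tau=2-\delta/2$. For $0<t<1/2$, we have $\phi(s)\le e^{t(s-\tau K)}$ and $1-\phi(s)\le e^{t(\tau K-s)}$. Moreover,
$$\log\mathbb Ee^{\pm t|Z_*|^2}=-\tfrac K2\log(1\mp2t)\pm\frac{t|\beta_*|^2}{1\mp2t}.$$
If $|\beta_*|^2\le(1-\delta)K$, this gives $\log c\le K(-t\delta/2+O(t^2))$. If $|\beta_*|^2=K+w$ with $w\ge0$, it gives $\log(1-c)\le K(-t\delta/2+O(t^2))-tw/2$.

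Fix a small $t$. The first bound makes $cK$ exponentially small. The second makes $(1-c)w$, which bounds $R-(K+1)$, exponentially small uniformly in $w$. Finally, $R\le K+1$ whenever $|\beta_*|^2\le K$. ■

### Proof of Lemma 2

Let $q=|\mathcal H|$, and for each $H\in\mathcal H$ choose a linear form $\ell_H$ with kernel $H$. A *flat* is an intersection of members of $\mathcal H$. We count $\mathbb R^n$ as the empty intersection. Given a flat $V$, we write $\beta=t+w$ with $t\in V$ and $w\in V^\perp$. A function *vanishes to order $N$* on a set if all its derivatives of order less than $N$ vanish there. Note that
$$\text{every flat }W\ne V\text{ with }\dim W\le\dim V\text{ lies in some }H\in\mathcal H\text{ with }H\not\supseteq V.\tag{9}$$

For $p\ge0$, let $\mathcal B_p(V)$ consist of the smooth real functions on $V$ that are $O(\rho^p)$ and have compactly supported Fourier transform. Write $\mathcal B_p=\mathcal B_p(\mathbb R^n)$. By the Paley–Wiener–Schwartz theorem (Hörmander (1983), Theorem 7.3.1), the Fourier condition holds if and only if the function has an entire extension that is $O((1+|\zeta|)^Le^{L|\operatorname{Im}\zeta|})$ for some $L$. We need three properties.

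**(B1)** Restriction to a subspace preserves these classes, and $\mathcal B_p\mathcal B_{p'}\subseteq\mathcal B_{p+p'}$.

**(B2)** Convolution with a real Schwartz function preserves $\mathcal B_p$, because $\rho(\beta-z)\le\sqrt2\rho(\beta)/\rho(z)$. Every derivative of $F\in\mathcal B_p$ is such a convolution of $F$, so it also lies in $\mathcal B_p$.

**(B3)** If $F\in\mathcal B_p(V)$ vanishes to order $N$ on the kernels of some nonzero linear forms on $V$, then its quotient by any product of at most $N$ of them, with repetitions allowed, lies in $\mathcal B_p(V)$.

To verify (B3), choose coordinates in which the first form is $t_1$. Then $F/t_1=\int_0^1(\partial_1F)(st_1,t_2,\dots)\,ds$. This formula gives the bound on the entire extension, and the $O(\rho^p)$ bound where $|t_1|\le1$. Elsewhere the latter bound is immediate. The quotient vanishes to order $N-1$ on $\{t_1=0\}$. By continuity, it still vanishes to order $N$ on every different kernel. We can therefore iterate.

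**Claim 1** *Let $V\ne\mathbb R^n$ be a flat and $N\ge1$. Let $J$ be a smooth function on $\mathbb R^n$ whose derivatives of every order, including zero, restrict to elements of $\mathcal B_p(V)$. Suppose that $J$ vanishes to order $qN^2+N$ on $V\cap H$ for each $H\not\supseteq V$. Then there is $F\in\mathcal B_p$ such that $F-J$ vanishes to order $N$ on $V$, and $F$ vanishes to order $N$ on each $H\not\supseteq V$.*

**Proof.** Let $\sum_{|\alpha|<N}J_\alpha(t)w^\alpha$ be the Taylor polynomial of $J$ in $w$. Let $\kappa_0$ be the characteristic function of an even, smooth, compactly supported probability density on $V^\perp$, and put $\kappa=1-(1-\kappa_0)^N$. Then $\kappa$ is a Schwartz function with compactly supported Fourier transform, and $\kappa=1+O(|w|^N)$. Define
$$F(t+w)=\kappa(w)\prod_{H\not\supseteq V}\left[1-\left(-\frac{\ell_H(w)}{\ell_H(t)}\right)^N\right]^N\ \sum_{|\alpha|<N}J_\alpha(t)w^\alpha.$$

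Each $J_\alpha$ vanishes to order $qN^2$ on each $V\cap H$. Expand the product. By (B3), every term is an element of $\mathcal B_p(V)$ times $\kappa(w)$ times a polynomial in $w$. Since $\rho(t)\rho(w)\le\rho(t+w)$, we get $F\in\mathcal B_p$. Every term of the product other than $1$ has degree at least $N$ in $w$, so $F-J$ vanishes to order $N$ on $V$.

Finally, (B3) shows that $F$ is a smooth multiple of $\prod_H[\ell_H(t)^N-(-\ell_H(w))^N]^N$. The bracket for $H$ is divisible by $\ell_H(t)+\ell_H(w)=\ell_H(\beta)$. Hence $F$ vanishes to order $N$ on $H$. □

For $\gamma\ge0$, define
$$(T_VF)(t+w)=F(t)\,e^{-\gamma|w|^2}.$$
Say that $F$ is *$\gamma$-adapted to order $N$ along $V$* if $F-T_VF$ vanishes to order $N$ on $V$. A function that vanishes to order $N$ on $V$ is adapted to that order.

For flats $W\subseteq V$, Pythagoras' theorem gives $T_VT_W=T_W$. Also, $T_V$ preserves vanishing to order $N$ on $W$, since projecting on $V$ does not increase the distance to $W$. The identity $T_VF-F=T_V(F-T_WF)-(F-T_WF)$ therefore shows that
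$$F\text{ is adapted to order }N\text{ along }W\ \Longrightarrow\ T_VF-F\text{ vanishes to order }N\text{ on }W.\tag{10}$$

Set $N_{n-1}=4$, and $N_{i-1}=qN_i^2+N_i$ for $i=n-1,\dots,0$. Let $\bar N=N_{-1}$.

**Claim 2** *Let $V$ be a flat of dimension $d<n$, and let $a\in\mathcal B_p(V)$ vanish to order $\bar N$ on $V\cap H$ for each $H\not\supseteq V$. For every $\gamma\ge0$, there is $F\in\mathcal B_p$ such that:*

*(a) $F-a(t)e^{-\gamma|w|^2}$ vanishes to order 4 on $V$;*

*(b) $F$ vanishes to order 4 on every other flat of dimension at most $d$;*

*(c) $F$ is $\gamma$-adapted to order 4 along every $H\in\mathcal H$.*

**Proof.** We construct $F_d,\dots,F_{n-1}\in\mathcal B_p$ such that $F_i$ satisfies (a) and (b), and is adapted to order $N_i$ along all flats of dimension at most $i$. For $F_d$, apply Claim 1 to $J=a(t)e^{-\gamma|w|^2}$ with $N=N_d$, and use (9).

Given $F_i$ with $i<n-1$, consider a flat $W$ of dimension $i+1$. For $H\not\supseteq W$, the flat $W\cap H$ has dimension $i$. By (10), $T_WF_i-F_i$ vanishes to order $N_i$ there. By (B1) and (B2), we can apply Claim 1 to this function on $W$, with $N=N_{i+1}$. Call the result $F_W$, and set
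$$F_{i+1}=F_i+\sum_{\dim W=i+1}F_W.$$
By (9), $F_W$ vanishes to order $N_{i+1}$ on every other flat of dimension at most $i+1$. Thus (a) and (b) persist, as does adaptedness to order $N_{i+1}$ along the flats of dimension at most $i$. Along $W$, the function $F_{i+1}$ agrees to order $N_{i+1}$ with $T_WF_i$, so it is adapted there too. Take $F=F_{n-1}$. □

We now build $\eta$ from one neutral field for each flat.

*Step 1: Weights.* Let $\tilde\rho$ be the convolution of $\rho$ with a nonzero, nonnegative Schwartz function whose Fourier transform has compact support. Then $\tilde\rho\in\mathcal B_1$, and $\tilde\rho/\rho$ is bounded away from zero.

Let $\kappa_1$ be the characteristic function of an even, smooth, compactly supported probability density on $\mathbb R$, and put $\nu=(1-\kappa_1)^{\bar N}$. Then $\nu\in\mathcal B_0(\mathbb R)$. It vanishes to order $\bar N$ at zero, and it is bounded away from zero outside any neighborhood of zero. For each flat $V$, define $a_V\in\mathcal B_1(V)$ by
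$$a_V(t)=\tilde\rho(t)\prod_{H\not\supseteq V}\nu(\ell_H(t)).$$

We will find a neutral field $\eta_V$ with components in $\mathcal B_1$, such that $\operatorname{div}(Q\eta_V)\in\mathcal B_2$ and, for some $c_V>0$,
$$\operatorname{div}(Q\eta_V)=\begin{cases}-c_Va_V^2&\text{on }V,\\ 0&\text{on every other flat of dimension at most }\dim V.\end{cases}\tag{11}$$
Neutrality is a linear condition. The condition on a given $H$ is unaffected by adding a field that vanishes to order 3 on $H$.

*Step 2: Proper flats.* Let $V\ne\mathbb R^n$. Apply Claim 2 three times, to obtain:

- $\Phi\in\mathcal B_2$, from $a_V^2$ with $\gamma=1/4$;
- $\Psi\in\mathcal B_1$, from $a_V$ with $\gamma=1/2$;
- $\chi\in\mathcal B_1$, from $a_V$ with $\gamma=0$.

Define
$$\eta_V=\nabla\Phi-2\Psi\nabla\chi.$$
Its components lie in $\mathcal B_2$.

To check neutrality, fix $H=u^\perp$ with $|u|=1$, and let $v\perp u$. Write $\beta=\pi+su$ with $\pi\in H$. By (c), we may replace $\nabla\Phi$ and $\Psi\nabla\chi$ by the fields
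$$\zeta_1=\nabla\left(\Phi(\pi)e^{-s^2/4}\right),\qquad\zeta_2=e^{-s^2/2}\,\Psi(\pi)\,\nabla(\chi(\pi)).$$
We have $u\cdot\zeta_1=0$ at $s=0$, and $u\cdot\zeta_2\equiv0$. Moreover,
$$L_{u,v}\zeta_1=\partial_v\,(s+2\partial_s)\left(\Phi(\pi)e^{-s^2/4}\right)\equiv0,\qquad L_{u,v}\zeta_2=(s+\partial_s)(v\cdot\zeta_2)\equiv0.$$
Hence $\eta_V$ is neutral.

By (a), near any point of $V$,
$$\eta_V=\nabla\left(a_V^2(t)e^{-|w|^2/4}\right)-e^{-|w|^2/2}\,\nabla\left(a_V^2(t)\right)+O(|w|^3)=-\tfrac12a_V^2(t)\,w+O(|w|^2).$$
This gives the first line of (11) with $c_V=\frac12\operatorname{tr}(Q\Pi)>0$, where $\Pi$ is the orthogonal projection on $V^\perp$. The second line follows from (b).

*Step 3: The whole space.* For $V=\mathbb R^n$, define
$$\eta_V(\beta)=-\omega(\beta)\,Q^{-1}\beta,\qquad\omega(\beta)=\int_0^1a_V^2(s\beta)\,s^{n-1}ds.$$
Then $\operatorname{div}(Q\eta_V)=-(n\omega+\beta\cdot\nabla\omega)=-a_V^2$, which gives (11). The function $\omega$ vanishes to order 3 on every $H$, so $\eta_V$ is neutral. The Paley–Wiener–Schwartz bound passes through the integral. Finally, $\rho(s\beta)\le\rho(\beta)/s$, so
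$$\omega(\beta)\le\text{const}\cdot\rho(\beta)^2\int_0^1s^{n-3}ds.$$
The integral is finite because $n\ge3$. Hence the components of $\eta_V$ lie in $\mathcal B_1$.

*Step 4: Induction on dimension.* Let $S_d$ be the union of the flats of dimension at most $d$. We show that some linear combination $\eta^d$ of the fields $\eta_V$ satisfies $\operatorname{div}(Q\eta^d)\le-c_d\rho^2$ on $S_d$, with $c_d>0$. The smallest flat $V=\bigcap\mathcal H$ has $a_V=\tilde\rho$, so $\eta_V$ starts the induction.

Suppose $\eta^{d-1}$ is given. By (B2), $\operatorname{div}(Q\eta^{d-1})$ and its gradient are $O(\rho^2)$. Hence there are $\delta,c'>0$ such that $\operatorname{div}(Q\eta^{d-1})\le-c'\rho^2$ within distance $\delta$ of $S_{d-1}$.

Let $V$ be a flat of dimension $d$. For $t\in V$ and $H\not\supseteq V$, the number $|\ell_H(t)|$ is a fixed positive multiple of the distance from $t$ to $V\cap H\subseteq S_{d-1}$. Therefore $a_V^2\ge c''\rho^2$ at all points of $V$ whose distance from $S_{d-1}$ is at least $\delta$, for some $c''>0$. Set
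$$\eta^d=\eta^{d-1}+\Lambda\sum_{\dim V=d}\eta_V.$$
By (11), the added terms make a nonpositive contribution to $\operatorname{div}(Q\eta^d)$ throughout $S_d$. For large $\Lambda$, they outweigh the $O(\rho^2)$ contribution of $\eta^{d-1}$ at all points of $S_d$ at distance at least $\delta$ from $S_{d-1}$. This completes the induction. Since $S_n=\mathbb R^n$, the field $\eta=\eta^n$ has the required properties. ■

### Proof of Proposition 3

Let $n=K+1$. Replace $\beta$, $b$, $x$ and $Q$ by $G^{1/2}\beta$, $G^{1/2}b$, $G^{-1/2}x$ and $G^{-1/2}QG^{-1/2}$. This preserves payoffs and risk, and makes $Z\sim N(\beta,I)$. By Benchmark I, all types now have the same norm, so $u\perp v$ in (1). For any estimator,
$$R(\beta)=\operatorname{tr}Q+2\operatorname{div}\big(Q(m-\beta)\big)+\mathbb E\,(b-Z)^\top Q(b-Z).\tag{12}$$

*The estimator.* Suppose $K>1$. Take $\eta$ from Lemma 2 for $\mathcal H=\{(x-r)^\perp\mid x,r\in X,\ x\ne r\}$. Let $h$ be the convolution of $\eta$ with a real Schwartz function whose Fourier transform equals $e^{|\cdot|^2/2}$ near the support of $\hat\eta$. Then $\mathbb Eh(Z)=\eta(\beta)$, and $h=O(\rho)$ by (B2).

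Put $\tau^2=|h(Z)|^2+\rho(Z)^2$, so that $\mathbb E\tau^2=O(\rho(\beta)^2)$. Given $Z$, draw $\xi$ from the centered normal distribution with the positive definite covariance matrix $\tau^2I-h(Z)h(Z)^\top$. Define
$$b=Z+\epsilon\,(h(Z)+\xi).$$

*Incentives.* The conditional second moment of $h(Z)+\xi$ is $\tau^2I$. Hence $m=\beta+\epsilon\eta$ and
$$C=(1+\epsilon^2\mathbb E\tau^2)I+\epsilon\,\mathbb E\left[Zh(Z)^\top+h(Z)(Z-\beta)^\top\right].$$
Since $u\perp v$, we obtain the exact identity $u^\top Cv=\epsilon L_{u,v}\eta$.

The field $\eta$ and all its derivatives are $O(\rho)$. Thus $u\cdot\eta$ has bounded first derivatives, and $L_{u,v}\eta$ has bounded second derivatives. There are finitely many pairs of types. By neutrality and Taylor's theorem, there is a constant $L$ such that for all pairs and all $\beta$,
$$|u\cdot\eta|\le L|u\cdot\beta|,\qquad|L_{u,v}\eta|\le L(u\cdot\beta)^2.$$
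For $\epsilon\le1/(2L)$, it follows that
$$|u^\top Cv|\le\tfrac12(u\cdot\beta)^2\le(u\cdot m)(u\cdot\beta),$$
which is (1).

*Risk.* By (12) and Lemma 2,
$$R(\beta)-\operatorname{tr}Q=2\epsilon\operatorname{div}(Q\eta)+\epsilon^2\operatorname{tr}Q\;\mathbb E\tau^2\le\left(-2c\epsilon+O(\epsilon^2)\right)\rho(\beta)^2,$$
uniformly in $\beta$. Any small enough $\epsilon>0$ gives the stated bound.

*Variable selection.* Suppose the original type space is $X_0$. Then the original $G$ is diagonal, so our change of coordinates preserves zero entries, and $u$ and $v$ have disjoint supports. We apply standard unbiased rounding. Independently for each $k\ge1$ with $|b_k|<\epsilon\rho(Z)$, replace $b_k$ by $\epsilon\rho(Z)\operatorname{sign}(b_k)$ with probability $|b_k|/(\epsilon\rho(Z))$, and by zero otherwise.

This leaves $m$ unchanged and adds a diagonal matrix to $C$, so (1) is unaffected. It adds $O(\epsilon^2\rho(\beta)^2)$ to the risk, so the risk bound persists for small $\epsilon$. Before rounding, $b$ has an everywhere positive density given $Z$. Every subset of variables is therefore selected with positive probability.

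*Removing the randomization.* With more than $K+1$ observations, the OLS residual vector is independent of $Z$ and has a known atomless distribution. It can be used to generate all the auxiliary draws.

*The case $K=1$.* Suppose $R\le\operatorname{tr}Q$ everywhere. By (12) and Jensen's inequality, $\zeta=Q(m-\beta)$ satisfies
$$2\operatorname{div}\zeta+c|\zeta|^2\le0\tag{13}$$
for some $c>0$. Multiply by $g^2$, where $g$ is Lipschitz with compact support, and integrate by parts. The Cauchy–Schwarz inequality gives $c^2\int g^2|\zeta|^2\le16\int|\nabla g|^2$. In one or two dimensions, there are such functions $g$ that equal one on any given ball and have arbitrarily small $\int|\nabla g|^2$. Hence $\zeta\equiv0$, and (12) gives $b=Z$ almost surely. ■

### Proof of Proposition 4

Let $u,v$ be orthonormal vectors with $u_0=v_0=0$. Apply Lemma 1 to the types $e_0+\sqrt{K-t^2}\,v\pm tu$, divide by $t$, and let $t\downarrow0$. This gives $u^\top C(e_0+\sqrt K\,v)=0$. The same holds for $-v$, so $u^\top Cv=0$. The slope block of $C$ is therefore $c(\beta)I$.

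The matrix $\mathbb E(b_*b_*^\top)=cI+m_*\beta_*^\top$ is symmetric. Hence $m_*=(1-\mu)\beta_*$ on $\{\beta_*\ne0\}$, for a smooth function $\mu$. For a unit slope vector $v\perp\beta$,
$$c=\mathbb E(v\cdot b)^2\ge\left(\mathbb E[(v\cdot b)(v\cdot Z)]\right)^2=\left(\partial_v(v\cdot m)\right)^2=(1-\mu)^2.$$
Also, $\mathbb E|b_*-\beta_*|^2=cK+\mu|\beta_*|^2$.

Let $\eta_0=m_0-\beta_0$ and $J=2\partial_0\eta_0+\eta_0^2$. As in (12), $\mathbb E(b_0-\beta_0)^2\ge1+J$. The assumption $R\le K+1$ now gives
$$J+(|\beta_*|^2-2K)\mu+K\mu^2\le0.\tag{14}$$
By (12), it also gives
$$J\le2\operatorname{div}_*(\mu\beta_*),\tag{15}$$
where $\operatorname{div}_*$ is the divergence in the slope coordinates.

Let $g=(1-|\beta_0|/L)_+$ and $\bar\mu(\beta_*)=\int g^2\mu\,d\beta_0$. Integration by parts gives
$$\int g^2J\,d\beta_0=\int\left(g^2\eta_0^2-4gg'\eta_0\right)d\beta_0\ge-4\int(g')^2d\beta_0=-8/L.$$
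By (15), along each ray we have $\frac d{dr}(r^K\bar\mu)\ge-4r^{K-1}/L$, where $r=|\beta_*|$. Since $\mu\beta_*=\beta_*-m_*$ is locally bounded and $K>1$, $r^K\bar\mu\to0$ as $r\to0$. Hence $\bar\mu\ge-4/(KL)$.

For $|\beta_*|^2>2K$, integrating (14) against $g^2$ therefore yields
$$K\int g^2\mu^2\,d\beta_0\le\frac8L+\frac{4(|\beta_*|^2-2K)}{KL}.$$
Letting $L\to\infty$ shows that $\mu=0$ on this open set. By analyticity, $m_*\equiv\beta_*$. Then (15) gives $J\le0$, which is the one-dimensional case of (13), so $\eta_0\equiv0$. The estimator is thus unbiased, and (12) gives $b=Z$ almost surely. ■
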